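# ONE HIDDEN LAYER ON A CURVED MANIFOLD: EVERY WEIGHT COUNTS

Claude

*Autonomous unpublished manuscript*

On a cube or a sphere of dimension at least two, one hidden layer of $n$ rectifier units cannot in general approximate smooth functions faster than $n^{-2}$. This paper shows that the barrier disappears on a closed $d$-dimensional manifold embedded generically in $\mathbb R^N$. For Hölder smoothness $s$, $1\le p<\infty$ and $N$ at least a constant times $(p(s+d))^d$, the $L^p$ error is at most $C(nN)^{-s/d}$ once $n$ exceeds a threshold depending on the embedding. The constant $C$ depends neither on $N$ nor on the embedding, and the bound is optimal up to a logarithm. It also holds uniformly for inputs normalized to the unit sphere, with $C$ depending on the metric distortion. On arcs whose first $N$ derivatives are everywhere independent, the exact uniform order is $n^{-\min(s,N+1)}$, with no convexity assumption.

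## 1. Introduction

The approximation power of a single hidden layer has been measured mostly on cubes, balls and spheres. On a ball in $\mathbb R^d$, $n$ rectifier (ReLU) units approximate functions of Hölder smoothness $s<(d+3)/2$ with uniform error $O(n^{-s/d})$ (Yang and Zhou, 2025; see also Bach, 2017). Further smoothness helps only up to a point, because the error cannot in general decrease faster than $n^{-2}$ (Siegel and Xu, 2022; Liu *et al.*, 2026). For inputs on a $d$-dimensional manifold in $\mathbb R^N$, intrinsic rates have been obtained with deeper networks (Shaham *et al.*, 2018). These results now cover every $s$ (Chen *et al.*, 2019; Schmidt-Hieber, 2019; Nakada and Imaizumi, 2020; Nagler and Langer, 2026). In them the embedding is an obstacle, and the number $N$ of input channels is a cost.

Zaremba and Porada (1994) met the manifold problem in measurement systems, where a physical state is observed through $N$ sensor channels and few hidden units are available. For curves satisfying a convex separability condition, they derived an integral representation of the target from the geometry of the input states. Their aim was an optimal network of prescribed precision. We pursue this aim in every dimension and find that the embedding is a resource.

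- On a generic closed manifold with $N$ large in terms of $d$, $s$ and $p<\infty$, one hidden layer attains the $L^p$ error $C(nN)^{-s/d}$ for all large $n$, with $C$ independent of the embedding and of $N$. The uniform norm is covered under a convexity condition, whose parameter then enters $C$ (Theorem 1 and Corollary 1).
- This bound is optimal up to a logarithm. In the same settings, the best order attainable for very smooth targets grows like $N^{1/d}$ (Theorem 2 and Corollary 2).
- On any smooth embedded arc that meets hyperplanes in boundedly many points, convex separability is unnecessary. The least width for each continuous target is determined up to a factor depending only on the arc (Theorem 3).

The network has about $W=nN$ weights, and $W^{-s/d}$ is the classical benchmark for methods with $W$ continuously chosen parameters (DeVore *et al.*, 1989). Thus, asymptotically, doubling the number of channels is as useful as doubling the number of hidden units.

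Several ingredients come from earlier work. That $n$ units can fit about $nN$ points in general position goes back to Baum (1988), who used thin slabs. The two-unit device (3) below is the one used for that purpose by Bubeck *et al.* (2020). Small caps of a sphere serve to localize rectifier units in Dong and Ma (2022). The counting in Theorem 2(a) is standard (cf. Maiorov and Ratsaby, 1999). The proof of Theorem 3 develops the sweeping procedure of Zaremba and Porada. The main new step is the use of osculating hyperplanes to build high-order local elements from four units, even at points hidden inside the convex hull of the manifold.

## 2. Network Architecture and Geometry of the Input States

Let $M$ be a compact Riemannian manifold of dimension $d\ge1$ without boundary, and let $\boldsymbol x:M\to\mathbb R^N$ be a smooth map. The signals that can be fed to a hidden unit form the space

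$$V=\{\boldsymbol m\cdot\boldsymbol x-\beta:\ \boldsymbol m\in\mathbb R^N,\ \beta\in\mathbb R\}\subset C^\infty(M),\qquad \dim V\le N+1 .$$

We fix a Euclidean norm on $V$. With $t_+=\max(t,0)$, the output functions of networks with $n$ hidden units are

$$\Sigma_n=\Big\{\sum_{j=1}^n\mu_j\,(a_j)_+:\ a_j\in V,\ \mu_j\in\mathbb R\Big\}.$$

The weights are unrestricted.

Fix finitely many charts, each defined on a neighbourhood of the ball $|u|\le4$. Fix also a smooth partition of unity $\chi_i$ with $\chi_i$ supported in the ball $|u|\le1$ of the $i$th chart. For $s=j+\alpha$, with $j\ge0$ an integer and $0<\alpha\le1$, let $B^s$ consist of the functions $f$ such that every $\chi_if$ has $C^{j,\alpha}$ norm at most one. We study

$$\mathcal E_n(s,p)=\sup_{f\in B^s}\ \inf_{g\in\Sigma_n}\|f-g\|_p ,\qquad 1\le p\le\infty ,$$

where the norm refers to the normalized volume. The class $B^s$ does not depend on $\boldsymbol x$. We write $p^*=p$ for $p<\infty$, and $p^*=1$ for $p=\infty$.

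Three geometrical conditions will be used. The map $\boldsymbol x$ is

- *$k$-free* (cf. Gromov, 1986) if, at each point of $M$, every $k$-jet is the jet of an element of $V$;
- *$k$-separated* if, for all $y\ne y'$, some $a\in V$ has zero $k$-jet at $y$ and $a(y')\neq0$;
- *$A$-convex* if there is a smooth family $E_y\in V$, $y\in M$, such that $E_y(y)=0$, $E_y>0$ elsewhere, and the quadratic Taylor term of $E_y$ at $y$ lies between $A^{-1}$ and $A$ times the metric.

The last condition is a strong form of convex separability: each point is separated from all the others by a tangent hyperplane. It holds for every embedding into a sphere, with $E_y=|\boldsymbol x-\boldsymbol x(y)|^2$. In that case $A$ compares the induced metric with that of $M$. The same formula shows that any embedding becomes convex when the single channel $|\boldsymbol x|^2$ is appended.

A property is *generic* if it holds on a residual subset of $C^\infty(M,\mathbb R^N)$.

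**Lemma 1.** *Let $k\ge1$ and $N\ge\binom{k+d}{d}+2d+1$. For generic $\boldsymbol x$, both $\boldsymbol x$ and $\boldsymbol x/|\boldsymbol x|$ are $k$-free and $k$-separated embeddings.*

*Proof.* Put $D=\binom{k+d}d$. The $k$-jet of $\boldsymbol x$ at $y$ and the value $\boldsymbol x(y')$ form an $N\times(D+1)$ matrix. The matrices of rank at most $D$ form a finite union of submanifolds of codimension at least $N-D>2d$. By the multijet transversality theorem (Golubitsky and Guillemin, 1973), a generic map avoids them for all $y\ne y'$.

Linear combinations of the components of $\boldsymbol x$ then realize any $k$-jet at $y$ together with any value at $y'$. In particular $\boldsymbol x$ does not vanish, and the property survives multiplication by $1/|\boldsymbol x|$. It implies both conditions, and also that the map is an injective immersion. ■

## 3. Localized Groups of Hidden Units

Throughout Sections 3 and 4 we make the following assumption.

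**(H)** *The map $\boldsymbol x$ is $k$-free, with $k\ge64p^*(s+d)$. It is $k$-separated if $p<\infty$, and $A$-convex if $p=\infty$.*

Put $K=\lfloor k/(4p^*)\rfloor$ and $l=\lfloor4s\rfloor+1$. Then

$$K\ge4l,\qquad K\ge l+d+1,\qquad K\ge k/(8p^*).$$

Constants $C,c,C_0$ depend only on $M$ (with its charts), $s$, $p$ and $A$. Constants $C_{\boldsymbol x}$, and thresholds implied by the word "small", may also depend on $\boldsymbol x$ and $k$.

We work in one chart, with centres $|y|\le3$. For $p=\infty$ the function $E_y$ is given by convexity. For $p<\infty$ we set $E_y(u)=|u-y|^2$ in the chart and $E_y=+\infty$ outside it. Let $D(y,r)=\{E_y\le r^2\}$. For small $r$,

$$\{|u-y|\le r/C_0\}\subset D(y,r)\subset\{|u-y|\le C_0r\}. \tag{1}$$

By freeness and compactness, each polynomial $P$ of degree at most $k$ has a lift $L_yP\in V$ such that

$$\|L_yP\|\le C_{\boldsymbol x}\|P\|_y,\qquad |L_yP-P|(u)\le C_{\boldsymbol x}\|P\|_y\,|u-y|^{k+1}\quad\text{for }|u-y|\le\tfrac12 . \tag{2}$$

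Here $\|P\|_y$ is the largest coefficient of $P$ in powers of $u-y$, in absolute value.

For $a,q\in V$ and $\Lambda>0$, consider the output of two units

$$T(a,q)=(\Lambda a+q)_+-(\Lambda a)_+ . \tag{3}$$

It always lies between $0$ and $q$. It equals $q$ where $\Lambda a\ge|q|$, and it vanishes where $\Lambda a\le-|q|$.

**Lemma 2.** *Let $r$ be small and $\eta>0$. Let $F$ be continuous on $M$ and vanish where $E_y\ge r^2$. Let $P$ be a polynomial of degree at most $K$ with $|F-P|\le\eta$ on $D(y,r)$. Then there are $G\in\Sigma_4$ and a function $R\ge0$ such that*

$$|G-F|\le2\eta\,\mathbf 1_{D(y,2r)}+R,\qquad \|R\|_p\le C_{\boldsymbol x}\,r^K\max_{D(y,r)}|P| .$$

For $p<\infty$ the hyperplanes of the four units may cut the manifold far from $y$. They are chosen so close together that their remote effects cancel outside a very thin slab, while near $y$ they enclose the whole ball $D(y,r)$.

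*Proof.* We may assume $\max_{D(y,r)}|P|=1$. By (1), $\|P\|_y\le C_{\boldsymbol x}r^{-K}$. Put $q=L_yP$. Since $k+1-K\ge K$, (2) gives

$$|q|\le C_{\boldsymbol x}r^{-K}\ \text{ on }M,\qquad |q-P|\le C_{\boldsymbol x}r^K\ \text{ for }|u-y|\le2C_0r. \tag{4}$$

*The case $p=\infty$.* Take $a=r^2-E_y\in V$ and $G=T(a,q)$. Outside the set $Z=\{\Lambda|a|\le\max|q|\}$ we have $G=q\mathbf 1_{D(y,r)}$, and the estimate follows from (4).

As $\Lambda\to\infty$, the compact set $Z$ decreases to $\{a=0\}$. There $F=0$ and $|q|\le\eta+C_{\boldsymbol x}r^K$. Thus, for large $\Lambda$, we have $Z\subset D(y,2r)$ and $|G-F|\le|q|+|F|\le2\eta+C_{\boldsymbol x}r^K$ on $Z$.

*The case $p<\infty$.* Put

$$b=\lceil pK\rceil,\qquad \delta=r^{2b},\qquad \nu=k+1-2b .$$

From $k\ge4pK$ we get $2b\le k$ and $\nu\ge pK$. Let $W_y\subset V$ consist of the elements with zero $k$-jet at $y$. For $w$ in its unit ball consider

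$$e=L_y(-|u-y|^{2b})+w .$$

There is $r_1>0$, independent of $y$ and $w$, such that

$$\big|e+|u-y|^{2b}\big|\le C_{\boldsymbol x}|u-y|^{k+1}\le\tfrac12|u-y|^{2b}\quad\text{for }|u-y|\le r_1 . \tag{5}$$

Let $M'$ be the complement in $M$ of the open ball $|u-y|<r_1$. The space $W_y$ has constant dimension and depends continuously on $y$. By separation and compactness, evaluation at a point of $M'$ is a functional on $W_y$ of norm at least $1/C_{\boldsymbol x}$. For $w$ uniformly distributed in the unit ball, the probability that $|e|\le2\delta$ at a given point of $M'$ is therefore at most $C_{\boldsymbol x}\delta$. By Fubini's theorem we can fix $w$ with

$$\operatorname{vol}\big(M'\cap\{|e|\le2\delta\}\big)\le C_{\boldsymbol x}\delta . \tag{6}$$

Choose $\Lambda$ so that $|q|\le\Lambda\delta r^\nu$ on $M$, and set

$$G=T(e+\delta,q)-T(e-\delta,q).$$

Then $|G|\le|q|$ everywhere, and $G=0$ where $|e|\ge2\delta$. By (4) and (6),

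$$\|G\|_{L^p(M')}\le C_{\boldsymbol x}r^{-K+2b/p}\le C_{\boldsymbol x}r^K .$$

In the ball $|u-y|\le r_1$ we have $e\le0$, so $T(e-\delta,q)=0$. For $2r\le|u-y|\le r_1$, (5) gives $e\le-2\delta$, so $G=0$. For $|u-y|\le2r$, it gives

$$\big|e/\delta+(|u-y|/r)^{2b}\big|\le C_{\boldsymbol x}r^\nu .$$

Hence, in the ball $|u-y|\le r_1$, we have $G=q\mathbf 1_{D(y,r)}$ except on the shell $\big||u-y|/r-1\big|\le C_{\boldsymbol x}r^\nu$. On this shell $G$ and $P$ are bounded by $C_{\boldsymbol x}$, so its contribution in $L^p$ is at most $C_{\boldsymbol x}r^{\nu/p}\le C_{\boldsymbol x}r^K$.

Together with (4), these estimates give $\|G-P\mathbf 1_{D(y,r)}\|_p\le C_{\boldsymbol x}r^K$. Take $R=|G-P\mathbf 1_{D(y,r)}|$. ■

## 4. Integral Representation and Its Discretization

We now represent a target by a continuum of localized groups, indexed by the points of the manifold. Put

$$\Phi(y,u)=\big(1-E_y(u)/r^2\big)_+^{\,l+1},\qquad S(u)=r^{-d}\int\Phi(y,u)\,\mathrm dy .$$

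For small $r$ and every $g$ supported in $|u|\le2$ we have the exact formula

$$g(u)=r^{-d}\int F_y(u)\,\mathrm dy,\qquad F_y=\Phi(y,\cdot)\,\frac gS . \tag{7}$$

If $g$ varies slowly at scale $r$, each $F_y$ is nearly a polynomial on its support, and Lemma 2 applies to it. The integrand is also smooth in $y$, so that Riemann sums converge with high order.

**Lemma 3.** *There is $\rho_*>0$, depending on $\boldsymbol x$, with the following property. Let $0<\rho\le\rho_*$ and $0<\varepsilon\le1$. Let $g$ be supported in $|u|\le2$, with $|\partial^\alpha g|\le\rho^{-|\alpha|}$ for $|\alpha|\le l$. Then some network with at most $C\rho^{-d}\varepsilon^{-2d}$ hidden units approximates $g$ in $L^p(M)$ within $C\varepsilon^l$.*

*Proof.* Take $r=\varepsilon\rho$. The function $E_y(u)$ vanishes to second order on the diagonal. Hence $E_{u+rz}(u)/r^2$ extends smoothly in $(u,z,r)$ to $r=0$, where it is the quadratic Taylor term of $E_u$ at $u$. For $|u|\le5/2$ and small $r$ this has two consequences.

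i) The function $z\mapsto\Phi(u+rz,u)$ is supported in $|z|\le C_0$, and its derivatives up to order $l$ are bounded by $C$.

ii) We have $c\le S\le C$, and the derivatives of $S$ up to order $l$ are bounded by $C_{\boldsymbol x}$, uniformly in $r$.

By i) and the Euler–Maclaurin formula, applied in one variable at a time,

$$\Big|\varepsilon^d\sum_{y\in\varepsilon r\mathbb Z^d}\Phi(y,u)-S(u)\Big|\le C\varepsilon^l .$$

Thus the Riemann sum for (7) satisfies

$$\Big|g-\varepsilon^d\sum_{y\in\varepsilon r\mathbb Z^d}F_y\Big|\le C\varepsilon^l . \tag{8}$$

At most $C(\varepsilon r)^{-d}=C\rho^{-d}\varepsilon^{-2d}$ of the terms are nonzero.

By ii), for small $\rho_*$ we have $|\partial^\alpha(g/S)|\le C\rho^{-|\alpha|}$ for $|\alpha|\le l$. The Taylor polynomial of $g/S$ at $y$, of degree $l-1$, therefore has error at most $C\varepsilon^l$ on $D(y,r)$.

Next expand $(1-E_y/r^2)^{l+1}$ by the binomial formula, and replace each power of $E_y$ by its Taylor polynomial of degree $3l+1$. On $D(y,r)$ the error is at most

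$$C_{\boldsymbol x}r^{-2(l+1)}r^{3l+2}=C_{\boldsymbol x}\rho^l\varepsilon^l\le\varepsilon^l .$$

The product $P$ of the two polynomials has degree at most $4l\le K$. On $D(y,r)$ it satisfies $|P|\le C$ and $|F_y-P|\le C\varepsilon^l$.

Replace each nonzero $F_y$ in (8) by the network of Lemma 2. A point belongs to at most $C\varepsilon^{-d}$ of the sets $D(y,2r)$. The additional error is therefore at most

$$C\varepsilon^l+C_{\boldsymbol x}\,\varepsilon^d(\varepsilon r)^{-d}r^K=C\varepsilon^l+C_{\boldsymbol x}r^{K-d}.$$

Since $K-d\ge l+1$, the last term is at most $C_{\boldsymbol x}\rho\,\varepsilon^l$. This is at most $\varepsilon^l$ for small $\rho_*$. ■

**Theorem 1.** *Under assumption* (H),

$$\limsup_{n\to\infty}\ (nk^d)^{s/d}\,\mathcal E_n(s,p)\le C ,$$

*where $C$ depends only on $M$, $s$, $p$ and, for $p=\infty$, on $A$.*

The factor $k^d$ arises at the finest scales. There a group of four units carries a whole polynomial of degree $K$, and so does the work of about $K^d$ ordinary basis functions. The coarser scales need a much higher relative precision, which Lemma 3 supplies within the same budget.

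*Proof of Theorem 1.* It is enough to treat one function $\chi_if$, which we call $f$. Let $\psi$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $f_\rho=f*\rho^{-d}\psi(\cdot/\rho)$.

For small $h>0$, let $\rho_j=2^jh$, and let $J$ be the largest index with $\rho_J\le\rho_*$. We may assume $\rho_*\le1$ and $2^J>K^2$. Write

$$f=(f-f_h)+\sum_{j=0}^{J-1}g_j+f_{\rho_J},\qquad g_j=f_{\rho_j}-f_{\rho_{j+1}} .$$

Taylor's formula gives the standard estimates

$$|f-f_h|\le Ch^s,\qquad |\partial^\alpha g_j|\le C\rho_j^{\,s-|\alpha|},\qquad |\partial^\alpha f_{\rho_J}|\le C\rho_J^{-|\alpha|}\qquad(|\alpha|\le l).$$

We discard $f-f_h$ and approximate the remaining terms in three groups.

*The last term.* Apply Lemma 3 to $f_{\rho_J}/C$ with $\varepsilon=h^{1/4}$. This uses at most $C_{\boldsymbol x}h^{-d/2}$ units and gives an error $Ch^{l/4}$. For small $h$ these quantities are below $(Kh)^{-d}$ and $h^s$, respectively, because $l>4s$.

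*The terms with $2^j\ge K^2$.* Apply Lemma 3 to $g_j/(C\rho_j^s)$ with $\rho=\rho_j$ and $\varepsilon=2^{-j/4}$. The total number of units and the total error are at most

$$Ch^{-d}\sum_{2^j\ge K^2}2^{-jd/2}\le C(Kh)^{-d}\qquad\text{and}\qquad Ch^s\sum_{j\ge0}2^{j(s-l/4)}\le Ch^s .$$

*The terms with $2^j<K^2$.* Let $g$ be their sum, so that $|g|\le CK^{2s}h^s$. Take a smooth partition of unity $\varphi_y$, $y\in Kh\mathbb Z^d$, obtained by dilating a fixed one, with $\varphi_y$ supported in the cube of half-side $Kh$ centred at $y$. Put $r=2C_0\sqrt d\,Kh$. By (1), $\varphi_y$ vanishes where $E_y\ge r^2$, and $D(y,r)$ lies in a cube of side $CKh$.

We use Jackson's theorem in the following form (see Bagby *et al.*, 2002). On a cube of side $\lambda$, a $C^l$ function $F$ can be approximated by a polynomial of total degree $K\ge l$ within

$$C(d,l)\,(\lambda/K)^l\max_{|\alpha|=l}\|\partial^\alpha F\|_\infty .$$

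By the Leibniz rule, $\varphi_yg$ is thus approximated on $D(y,r)$ within

$$Ch^l\sum_{2^j<K^2}\rho_j^s\Big(\frac1{Kh}+\frac1{\rho_j}\Big)^l\le Ch^s\Big(K^{2s-l}+\sum_{j\ge0}2^{j(s-l)}\Big)\le Ch^s .$$

Apply Lemma 2 to each of the at most $C(Kh)^{-d}$ nonzero functions $\varphi_yg$. The sets $D(y,2r)$ overlap at most $C$ times. The total error is therefore at most $Ch^s+C_{\boldsymbol x}r^{K-d}h^s$, which is at most $Ch^s$ for small $h$.

We have reached the error $Ch^s$ with at most $C(Kh)^{-d}$ units. The threshold for $h$ does not depend on $f$. For large $n$, choose $h$ so that this bound on the number of units equals $n$, and recall that $K\ge k/(8p^*)$. ■

**Corollary 1.** *Let $N\ge\binom{k_0+d}d+2d+1$, where $k_0=\lceil64p^*(s+d)\rceil$. If $p<\infty$, then for generic $\boldsymbol x$*

$$\limsup_{n\to\infty}\ (nN)^{s/d}\,\mathcal E_n(s,p)\le C(M,s,p).$$

*For $p=\infty$ the same holds for the input $\boldsymbol x/|\boldsymbol x|$, with $C$ depending also on a bound $A$ for the distortion of the metric by this map.*

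*Proof.* Take the largest $k$ allowed by Lemma 1. Then $k\ge k_0$ and $N\le C(d)k^d$, and Theorem 1 applies. ■

## 5. Limits of Approximation

The next theorem needs no geometrical assumption. Its proof takes place inside one chart, so it also applies when $M$ is an interval.

**Theorem 2.** *Let $\boldsymbol x:M\to\mathbb R^N$ be any smooth map, $s>0$ and $1\le p\le\infty$.*

(a) *For all $n$, $\ \mathcal E_n(s,p)\ge c\,\big(nN\log(2nN)\big)^{-s/d}$, where $c>0$ depends only on $M$ and $s$.*

(b) *If $\binom{m+d}d>N+1$, then $\mathcal E_n(s,p)\ge c_{\boldsymbol x}\,n^{-m}$ for all $n$, where $c_{\boldsymbol x}>0$ does not depend on $n$.*

Part (a) shows that Corollary 1 is optimal up to a logarithm. Part (b) shows that the rate $n^{-s/d}$ requires $N+1\ge c(d)s^d$, so the condition on $N$ in Corollary 1 has the right order in $s$. For the round sphere with $d\ge2$, part (b) applies with $m=2$ and gives the familiar barrier.

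*Proof of Theorem 2.* It suffices to take $p=1$.

(a) Divide a fixed coordinate cube into $L$ equal cubes of side $\delta$. Place in each a translate $\varphi_i$ of a smooth bump equal to one on the central half-cube. The functions $f_\sigma=c\delta^s\sum_i\sigma_i\varphi_i$, $\sigma\in\{\pm1\}^L$, belong to $B^s$.

Suppose that each $f_\sigma$ is within $c'\delta^s$ in $L^1$ of some $g_\sigma\in\Sigma_n$. Sample $g_\sigma$ at $L$ points, one in each central half-cube, all in the same relative position. Count zero values as negative. If $c'$ is small, then, on average over the position and over $\sigma$, at most $L/20$ of the sampled signs differ from $\sigma$. For some position, therefore, at least half of the vectors $\sigma$ are reproduced with at most $L/10$ errors. A Hamming ball of radius $L/10$ has at most $2^{L/2}$ elements, so $\Sigma_n$ produces at least $2^{L/2-1}$ sign patterns on these points.

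On the other hand, a linear space of dimension $D$ produces at most $(L+1)^D$ sign patterns on $L$ points, by the Sauer–Shelah lemma. So there are at most $(L+1)^{n(N+1)}$ choices for the sets of points at which the $n$ units are active. For each choice, the output values lie in a linear space of dimension at most $n(N+1)$. Hence

$$2^{L/2-1}\le(L+1)^{2n(N+1)} .$$

This fails once $L\ge CnN\log(2nN)$. Since $\delta$ is comparable to $L^{-1/d}$, (a) follows.

(b) We first find a cube in which hyperplane sections have bounded area. Let $W_j(y)\subset V$ consist of the elements with zero $j$-jet at $y$. Choose $j$ and an interior point $y_0$ minimizing its dimension. On a ball $U$ around $y_0$ the dimension of $W_j(y)$ is constant, and $W_{j+1}(y)=W_j(y)$.

Let $y\mapsto a_y$ be a smooth section of $W_j$. Differentiating the identities $(\partial^\alpha a_y)(y)=0$, $|\alpha|\le j$, shows that $\partial a_y/\partial y_i\in W_j(y)$. So $W_j(y)$ is independent of $y\in U$. Thus every $a\in V$ either vanishes on $U$ or has a nonzero $j$-jet at every point of $U$.

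Fix a closed cube $Q\subset U$. Suppose that $a$ vanishes at a point of $Q$ to order exactly $i$, with $1\le i\le j$. Then its $i$th derivative is nonzero in $d$ independent directions. This persists for nearby functions on a small ball. By Rolle's theorem, these functions have at most $i$ zeros on each segment of the ball in those directions. By compactness of $Q$ and of the unit sphere of $V|_U$, the total variation of $\mathbf 1_{\{a>0\}}$ on $Q$ is at most $C_{\boldsymbol x}$ for all $a\in V$.

There are $D=\binom{m+d}d$ monomials $u^\alpha$ of degree at most $m$. Each is the restriction to $Q$ of a fixed multiple of a function in $B^s$. Take any networks $g_\alpha\in\Sigma_n$, and divide $Q$ into equal cubes of side $\delta$.

Call a point *exceptional* if one of the $Dn$ units is there in its minority state, active or inactive, for the small cube containing the point. Ties are broken arbitrarily. By the Poincaré inequality for functions of bounded variation, the exceptional points have measure at most $C_{\boldsymbol x}Dn\delta$. Choose $\delta$ comparable to $1/n$ so that this is at most $|Q|/4$. Then at least half of the small cubes are at least half filled by nonexceptional points.

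On the nonexceptional part $\Omega$ of such a cube, each $g_\alpha$ agrees with some $q_\alpha\in V$. Since $D>\dim V$, there is a relation $\sum t_\alpha q_\alpha=0$ with $\max|t_\alpha|=1$. Hence

$$\sum_\alpha\int_\Omega|u^\alpha-g_\alpha|\ge\int_\Omega\Big|\sum_\alpha t_\alpha u^\alpha\Big|\ge c_{\boldsymbol x}\,\delta^{m+d}.$$

For the last inequality, rescale the small cube to unit size. The polynomial then has a coefficient of size at least $c_{\boldsymbol x}\delta^m$, and its $L^1$ norm on any subset of measure at least $1/2$ is comparable to its largest coefficient. Summing over the cubes proves (b). ■

Define the *saturation order* $\omega_p$ as the supremum of the numbers $\omega$ such that $\mathcal E_n(s,p)=O(n^{-\omega})$ for some $s$.

**Corollary 2.** *Let $N\ge3d+2$. For generic $\boldsymbol x$ when $p<\infty$, and for its normalization $\boldsymbol x/|\boldsymbol x|$ when $p=\infty$,*

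$$c(d)\,N^{1/d}/p^*-1\le\omega_p\le C(d)\,N^{1/d}.$$

*Proof.* The upper bound is Theorem 2(b). For the lower bound, take the largest $k$ allowed by Lemma 1 and apply Theorem 1 with $s=k/(64p^*)-d$. If this number is not positive, use $\omega_p\ge0$. ■

## 6. Sweeping Method for Curves

We return to the setting of Zaremba and Porada, in which $\boldsymbol x:[0,1]\to\mathbb R^N$ is a smooth embedding and the error is uniform. Here $B^s$ is the usual Hölder ball.

Let $\mathcal S_m$ consist of the continuous functions that agree with an element of $V$ on each of at most $m$ consecutive intervals covering $[0,1]$. These are generalized splines with free knots (cf. Schumaker, 1981).

For continuous $f$ and $\varepsilon>0$, let $n(f,\varepsilon)\ge1$ be the least width giving a uniform error below $\varepsilon$. Let $m(f,\varepsilon)$ be the least number of consecutive closed intervals covering $[0,1]$, on each of which $f$ is at uniform distance less than $\varepsilon$ from $V$.

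**Theorem 3.** *Suppose that every hyperplane meets the arc in at most $\kappa$ points.*

(a) *$\Sigma_n\subset\mathcal S_{\kappa n+1}$ and $\mathcal S_m\subset\Sigma_{C_{\boldsymbol x}m}$.*

(b) *For all continuous $f$ and all $\varepsilon>0$, $\ m(f,\varepsilon)/(\kappa+1)\le n(f,\varepsilon)\le C_{\boldsymbol x}\,m(f,\varepsilon)$.*

(c) *If $\boldsymbol x',\dots,\boldsymbol x^{(N)}$ are everywhere linearly independent, then such a $\kappa$ exists. Moreover, for all $s>0$ and $1\le p\le\infty$, $\ \mathcal E_n(s,p)$ lies between two positive multiples of $n^{-\min(s,N+1)}$.*

Thus the optimal width for each individual target is given, up to a constant factor, by a one-dimensional partition problem. The proof sweeps the arc in order of distance from a point, rather than in order of the parameter. This is what removes the convex separability condition.

*Proof of Theorem 3.* (a) The first inclusion is immediate. For the second, choose $\boldsymbol z$ so that $\Delta(u)=|\boldsymbol x(u)-\boldsymbol z|^2$ has only nondegenerate critical points, none of them at an endpoint. Almost every $\boldsymbol z$ will do (Milnor, 1963).

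*Claim.* For each value $t$ of $\Delta$ there is $\delta>0$ with the following property. Every $f\in\mathcal S_m$ vanishing on $\{\Delta\le t-\delta\}$ agrees on $Y=\{\Delta\le t+\delta\}$ with an element of $\Sigma_{C_{\boldsymbol x}m}$.

Assume the claim. Finitely many intervals $(t-\delta,t+\delta)$ cover the range of $\Delta$, and we pass through them in increasing order. At each step we subtract the network given by the claim. The remainder vanishes on a larger sublevel set, and its number of pieces grows by at most a constant factor. After the last step it is zero, which proves (a).

To prove the claim, choose for each of the finitely many points $y$ with $\Delta(y)=t$ a small closed interval $J$ that is a neighbourhood of $y$ in $[0,1]$. For small $\delta$, the set $\{|\Delta-t|\le\delta\}$ is a disjoint union of intervals $I\subset J$, which shrink to the points $y$. Each $f\mathbf 1_I$ is continuous on $Y$, and it suffices to represent one of them. Consider the elements of $V$

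$$v=\boldsymbol x'(y)\cdot(\boldsymbol x-\boldsymbol x(y)),\qquad e=(\boldsymbol x(y)-\boldsymbol z)\cdot(\boldsymbol x-\boldsymbol x(y))=\tfrac12(\Delta-t)-\tfrac12|\boldsymbol x-\boldsymbol x(y)|^2 .$$

The last expression shows that there is $\gamma>0$ such that, for all small $\delta$, every $a\in V$ with $\|a-e\|_\infty\le\gamma$ is negative on $Y\setminus J$.

We also use an exact form of (3). If all zeros of $a$ in $Y$ are simple and are zeros of $q$, then $|q|\le\Lambda|a|$ on $Y$ for some $\Lambda$. Hence

$$q\,\mathbf 1_{\{a>0\}}=T(a,q)\quad\text{on }Y. \tag{9}$$

*Case 1: $y$ is not an interior local maximum of $\Delta$.* If $\Delta'(y)\ne0$, put $a_0=e$. For small $J$, this function is strictly monotone on $J$ in the same direction as $\Delta$. If $y$ is an interior local minimum, then $Y\cap J=I$. In this case put $a_0=e+\beta v$, with a fixed $\beta>0$ satisfying $\|\beta v\|_\infty\le\gamma/2$.

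In both cases $a_0'\neq0$ on $I$ for small $\delta$, and we orient $I$ so that $a_0$ increases. For small $\delta$ we also have $|a_0|\le\gamma/4$ on $I$. For $\sigma\in I$, the function $a_\sigma=a_0-a_0(\sigma)$ has a simple zero at $\sigma$. It is positive on the part of $I$ after $\sigma$ and negative on the rest of $Y$. Therefore, on $Y$,

$$f\mathbf 1_I=q_0\mathbf 1_I+\sum_iq_i\mathbf 1_{\{a_{\sigma_i}>0\}} .$$

Here $q_0$ is the first piece of $f$ in $I$, the $\sigma_i$ are the knots inside $I$, and $q_i\in V$ is the change of piece at $\sigma_i$. Continuity gives $q_i(\sigma_i)=0$, so (9) applies to each term of the sum.

Let $\sigma_0$ be the initial point of $I$. If it is a limit point of $Y\setminus I$, then $q_0(\sigma_0)=0$, and (9) applies to the first term with $a=a_{\sigma_0}$. Otherwise $Y\cap J=I$, and it applies with $a=a_{\sigma_0}+\gamma/4$.

*Case 2: $y$ is an interior local maximum.* For small $J$, the function $v$ is a coordinate on $J$, and $\mathrm d^2e/\mathrm dv^2<0$ there. For $\sigma<\tau$ in $I$, let $a_{\sigma\tau}$ be $e$ minus the affine function of $v$ that interpolates $e$ at $\sigma$ and $\tau$. As $\delta\to0$, these functions tend to $e$, uniformly in $\sigma$ and $\tau$. So $a_{\sigma\tau}$ is positive on $(\sigma,\tau)$, has simple zeros at the two ends, and is negative on the rest of $Y$.

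Let $\sigma_0<\dots<\sigma_j$ be the ends of $I$ and the knots between them. We have $f(\sigma_0)=f(\sigma_j)=0$. Subtract from $f\mathbf 1_I$ multiples of the units $(a_{\sigma_{i-1}\sigma_{i+1}})_+$, $0<i<j$, so that the difference vanishes at every $\sigma_i$. On each $[\sigma_i,\sigma_{i+1}]$ the difference is an element of $V$ vanishing at both ends. It is therefore represented by (9) with $a=a_{\sigma_i\sigma_{i+1}}$.

In both cases we used at most three units per piece. This proves the claim.

(b) The lower bound follows from the first inclusion in (a). For the upper bound, take a piecewise approximation from $V$ with $m$ pieces and error below $\varepsilon$. Across each break point, join the two pieces on a short interval by a monotone element of $V$, of the form $\alpha+\beta v$. If these intervals are short enough, the error stays below $\varepsilon$. The result lies in $\mathcal S_{2m}$, and (a) applies.

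(c) The hypothesis says that at every point the $N$-jet map is a bijection of $V$ onto the space of jets. Rolle's theorem and compactness then bound the number of zeros of nonzero elements of $V$.

Divide $[0,1]$ into $m$ equal intervals. On each, take the Taylor polynomial of $f\in B^s$ of degree $\min(\lceil s\rceil-1,N)$ and lift it by (2) with $k=N$. The error is $O(m^{-\min(s,N+1)})$, and (b) gives the upper bound.

Theorem 2(b) gives the lower bound of order $n^{-(N+1)}$. Finally, an element of $\Sigma_n$ changes sign at most $Z=(\kappa+1)(\kappa n+1)$ times. Take $f\in B^s$ consisting of $4Z$ equal bumps with alternating signs, each with a plateau of height $cZ^{-s}$. Group the bumps into $2Z$ consecutive pairs. In at least $Z$ pairs, the network fails to take the correct sign anywhere on one of the two plateaus. The $L^1$ error is therefore at least $cZ^{-s}$. ■

## 7. Conclusions

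The second-order barrier for a single layer of rectifier units reflects the special geometry of the domains on which it is usually studied. On a generic closed manifold with sufficiently many input channels, one hidden layer reaches the rate $(nN)^{-s/d}$ in $L^p$, $p<\infty$, for any prescribed smoothness. It does so uniformly once the inputs are normalized. On arcs with boundedly many points in each hyperplane, the construction gives networks of optimal width up to a factor depending only on the arc.

The results for $d\ge2$ are asymptotic. The width from which they apply depends on the embedding, and the construction uses large weights. Three questions remain open for these dimensions: the logarithm between Corollary 1 and Theorem 2(a), the exact saturation order, and whether convexity can be dropped in the uniform norm, as it can on curves.
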